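# Resource Allocation under Hard and Soft Diversity Constraints: A Beck–Fiala Theorem for Assignments and Tight Loss Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Flats, course seats and jobs are often assigned under diversity constraints, which bound the number of items that each group of agents receives from each partition of the items. When agents value items differently, maximizing utility under these constraints is NP-hard. Huang, Ng, Lakshmanan and Xiao proposed replacing hard constraints by a parameterized welfare function, in a model without individual utilities. We determine, up to constant factors, how much an efficient algorithm must lose under hard and soft constraints when utilities are arbitrary and nonnegative.

Our main result is a rounding theorem. Suppose that a fractional allocation serves every agent with probability at most $1-1/q$, for an integer $q\ge2$. Then it is the exact mean of a lottery in which every outcome has every group–partition count within $6q$ of its expectation. The bound is independent of the size of the instance, and linear growth in $q$ is necessary. The theorem extends to the intersection of two matroids and to any side constraints with bounded column sums.

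Assuming $\mathrm P\ne\mathrm{NP}$, we deduce that the best relative loss achievable in polynomial time is $\Theta(1/\sqrt c)$ for hard quotas of size at least $c$, and $\Theta(1/(\sqrt c+s))$ if each quota may be missed by $s$ items. It is $\Theta(c^{-2/3})$ for utility plus parameterized welfare, measured against allocations whose counts are all at least $c$. The lower bounds hold already for two groups.

**Keywords:** Resource allocation; Diversity constraints; Discrepancy; Approximation algorithms

## 1 Introduction

In resource allocation under diversity constraints, agents are divided into groups and items into partitions. Each agent receives at most one item, and the planner regulates how many items of each partition go to each group. The standard example is public housing in Singapore, where every block has a quota for each ethnic group [6]. Course allocation across departments has the same form.

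Two approaches are closest to ours. Benabbou et al. [6] maximize total utility subject to hard upper quotas. They show that this problem, which we call ATC, is NP-hard, and they give a $\frac12$-approximation. Huang et al. [13] argue that hard quotas are too rigid. Their framework PRA selects the group–partition counts by maximizing a concave welfare function with one inequality-aversion parameter per group. PRA sets individual utilities aside and leaves the choice of recipients to a second stage. However, groups compete for the same items within a partition, so this second stage is again an instance of ATC.

This leaves two questions. How much utility must an efficient algorithm give up under diversity constraints? How much of it is recovered by making the constraints soft?

With divisible items nothing is lost, so the difficulty lies in rounding. A diversity constraint crosses both the constraints of the agents and those of the items, and exact rounding fails for such systems [7]. Dependent rounding [9] controls the counts only with high probability. Its error grows with the size of a count and with the number of constraints.

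We show that a little slack on the side of the agents removes both dependencies. For example, if no applicant wins with probability above one half, then any fractional allocation can be implemented exactly, with every count always within 12 of its expectation. No item is duplicated, and an item that is fully allocated in expectation is never left vacant. The idea is to pool the slack of agents along a path of the support graph and to keep only their total load fixed.

Our contributions are the following.

- We prove a Beck–Fiala theorem for the intersection of two matroids, for points with relative slack $1/q$ in one of them. The marginals are exact and the error is $O(q)$ times the largest absolute column sum. The order $q$ is optimal (Section 3).
- For quotas of size at least $c$ that may be missed by $s\ge0$ items, we give a deterministic $\big(1-15/(\sqrt c+s)\big)$-approximation (Section 4.1).
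- For utility plus the PRA welfare, we lose only an $O(c^{-2/3})$ fraction against any allocation whose counts are at least $c$, whatever the parameters (Section 4.2).
- We show that neither loss can be reduced by more than a constant factor unless $\mathrm P=\mathrm{NP}$ (Section 4.3).

Appendix A contains the proofs.

## 2 Preliminaries

### 2.1 Notations and Definitions

The agent set $\mathcal N$ consists of disjoint groups $\mathcal N_1,\dots,\mathcal N_K$. The item set $\mathcal M$, of size $m$, consists of disjoint partitions $\mathcal M_1,\dots,\mathcal M_L$. A pair $(k,\ell)$ is a *cell*. For a vector $y$ and a set $S$, we write $y(S)=\sum_{e\in S}y_e$. All input numbers are rational.

A *fractional allocation* is a matrix $x\in[0,1]^{\mathcal N\times\mathcal M}$ whose row and column sums are at most one. It is an *allocation* if it is integral. The *load* of an agent is its row sum. The *count* of a cell is
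$$U_x[k,\ell]=\sum_{i\in\mathcal N_k}\sum_{j\in\mathcal M_\ell}x_{ij}.$$
A lottery over allocations *implements* $x$ if its mean is $x$.

For a matroid $\mathcal A$ with rank function $r$, let $P(\mathcal A)=\{y\ge0: y(S)\le r(S)\text{ for all }S\}$. This is the convex hull of its independent sets.

### 2.2 Individual Utility and Social Welfare

Agent $i$ has utility $w_{ij}\ge0$ for item $j$, and $w(x)=\sum_{i,j}w_{ij}x_{ij}$. For $\alpha\in(0,1)^K$, the welfare function of [13] is
$$\mathcal W(U,\alpha)=\sum_{k,\ell}\Big(\frac{U[k,\ell]}{|\mathcal M_\ell|}\Big)^{\alpha_k}.$$
Given a weight $\lambda\ge0$, we combine the two objectives as $\Phi(x)=w(x)+\lambda\,\mathcal W(U_x,\alpha)$.

### 2.3 Problem Definition

Throughout, $c\ge1$ and $s\ge0$ are integers.

**Definition 1 (Quota problem of scale $c$).** Maximize $w$ over allocations subject to integer quotas of one of two kinds.

- *Upper quotas*, as in [6]. We require $U[k,\ell]\le\overline b_{k\ell}$, where each $\overline b_{k\ell}$ is zero or at least $c$.
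- *Two-sided quotas*, as in [13]. We require that all items be assigned and that $\underline b_{k\ell}\le U[k,\ell]\le\overline b_{k\ell}$, where each $\underline b_{k\ell}\ge c$. Here we assume that the quotas are feasible and that $|\mathcal N_k|\ge m$ for all $k$.

An allocation is *$s$-compliant* if it satisfies these requirements after each quota is relaxed by $s$. We write $\mathrm{LP}$ for the optimum over fractional allocations under the unrelaxed quotas.

**Definition 2 (Parameterized problem of scale $c$).** Find an allocation with large $\Phi$. The benchmark is the largest value of $\Phi$ among allocations whose counts are all at least $c$, and we assume that such allocations exist. No quota is imposed on the output.

In [13] the parameters are calibrated so that the welfare optimum satisfies the diversity constraints. Whenever an optimum of $\Phi$ likewise meets lower quotas of size $c$, the benchmark in Definition 2 is the unconstrained optimum.

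## 3 Framework with Bounded Deviation

### 3.1 Window Rounding

Let $\mathcal A$ and $\mathcal B$ be matroids on a set $E$, let $q\ge2$ be an integer, and let
$$z\in(1-1/q)\,P(\mathcal A)\ \cap\ P(\mathcal B).\tag{1}$$
Let $H$ be a matrix whose columns are indexed by $E$, with $\sum_i|H_{ie}|\le\Delta$ for every $e$, where $\Delta>0$. In the allocation problem, $E$ is the set of agent–item pairs. The matroid $\mathcal A$ allows one pair per agent, $\mathcal B$ allows one pair per item, and the rows of $H$ are the cells.

**Nodes.** The algorithm maintains a vector $y\in[0,1]^E$ and two partitions of its support, into *left nodes* and *right nodes*. Each node $v$ carries a matroid, with rank function $r_v$ and polytope $P(v)$, and a *cap* $\kappa_v\in\{1-1/q,\,1\}$. Initially $y=z$. There is one left node, carrying $\mathcal A$ restricted to the support, with cap $1-1/q$. There is one right node, carrying the restriction of $\mathcal B$, with cap $1$.

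*Cleanup* applies the following rules until nothing changes.

- **(R1)** Delete any element with $y_e=0$ from its nodes, and discard empty nodes.
- **(R2)** If $\emptyset\ne S\subsetneq v$ and $y(S)=\kappa_vr_v(S)$, replace $v$ by the restriction $v|S$ and the contraction $v/S$. Both inherit the cap.
- **(R3)** Split any two-element node of rank two into singletons.
- **(R4)** Give every singleton node cap $1$.

**Windows.** Let $F=\{e:0<y_e<1\}$. After cleanup, view each $e\in F$ as an edge joining its left node to its right node. This defines a bipartite multigraph $G$ on the nodes that meet $F$. A *thread* is a maximal trail whose inner vertices have degree two. It either forms a component that is a cycle, or has two ends at vertices of degree other than two.

A *window* is a sequence $e_1,\dots,e_{2q}$ of distinct consecutive edges of a thread such that each pair $\{e_{2i-1},e_{2i}\}$ is a left node. To *open* it, we record it and raise the caps of these $q$ nodes to $1$. An opened window is *intact* while all its edges lie in $F$, and *broken* afterwards. One of its $q$ left nodes is *loose* if the window is intact and $y(v)<1$.

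**Directions.** The algorithm moves along vectors $d\in\mathbb R^F$, extended by zero outside $F$, that satisfy:

- **(E1)** $d(v)=0$ for every node $v$ that has degree at least two and is not loose;
- **(E2)** $d(Q)=0$ for every intact window $Q$;
- **(E3)** $(Hd)_i=0$ for every row $i$ with $\sum_{e\in F}|H_{ie}|>6q\Delta$.

> **Algorithm 1: Window Rounding**
>
> **Input:** $\mathcal A,\mathcal B,z,H,q$. **Output:** a common independent set.
>
> 1. Initialize $y$ and the nodes.
> 2. Run cleanup. If $F=\emptyset$, return the support of $y$.
> 3. While some window shares no edge with any window opened so far, open it.
> 4. Find $d\ne0$ satisfying (E1)–(E3).
> 5. Let $t^+$ and $t^-$ be maximal such that $y+t^+d$ and $y-t^-d$ lie in $\kappa_vP(v)$ on every node $v$.
> 6. Move to $y+t^+d$ with probability $t^-/(t^++t^-)$, and to $y-t^-d$ otherwise. Go to step 2.

**Lemma 1.** *Algorithm 1 maintains the following invariants.*

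1. *The restriction of $y$ to each node $v$ lies in $\kappa_vP(v)$.*
2. *A union of independent sets, one from each left node, is independent in $\mathcal A$. The same holds for the right nodes and $\mathcal B$.*
3. *Every intact window has at least two loose nodes.*

By the third invariant, an intact window removes at least two equations from (E1) and adds only one to (E2). When the window breaks, each remaining piece ends at a leaf of $G$, which contributes no equation. Long threads therefore supply degrees of freedom at every stage.

**Lemma 2.** *In step 4, the solutions of (E1) and (E2) form a space of dimension at least $|F|/(6q)$.*

There are fewer than $|F|/(6q)$ equations in (E3), so step 4 always succeeds. This gives our main theorem.

**Theorem 1 (Beck–Fiala theorem for matroid intersection).** *Let $z$ satisfy (1), and let every column of $H$ have $\ell_1$-norm at most $\Delta$. Then $z$ is a convex combination of at most $|E|+1$ indicator vectors $X$ of common independent sets, each satisfying*
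$$\|H(X-z)\|_\infty<6q\Delta .$$
*Given independence oracles, the combination can be computed in deterministic polynomial time.*

### 3.2 Lotteries under Diversity Constraints

Each agent–item pair lies in exactly one cell, so Theorem 1 applies with $\Delta=1$.

**Corollary 1.** *Let $z$ be a fractional allocation in which every agent has load at most $1-1/q$. One can compute in polynomial time a lottery that implements $z$ and whose every outcome $X$ satisfies $|U_X[k,\ell]-U_z[k,\ell]|<6q$ for all cells.*

The marginals are exact, so every property of $z$ that depends only on assignment probabilities is preserved. Ex ante envy-freeness is an example.

Other choices of $H$ give further guarantees. If groups overlap and each agent belongs to at most $t$ of them, the bound becomes $6qt$. If groups are disjoint and utilities lie in $[0,1]$, we may add a row for the utility of each group. Every count and every group utility is then always within $12q$ of its expectation.

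### 3.3 Optimality Gap under Indivisible Items

The dependence on the slack is unavoidable.

**Theorem 2.** *For every $q\ge3$ there is a fractional allocation with two groups, two partitions and all agent loads equal to $1-1/q$ with the following property. Every lottery that implements it has an outcome in which some count deviates from its expectation by more than $(q-2)/4$.*

In particular, no constant bound holds without an assumption on the loads.

## 4 Optimality under Hard and Soft Constraints

The results of this section make no assumption on loads, since we create the slack by scaling.

### 4.1 Hard and Tolerant Quotas

**Theorem 3.** *Consider a quota problem of scale $c$, of either kind. Let*
$$q=\Big\lfloor\max\Big\{\sqrt{c/6},\ (s+1)/6\Big\}\Big\rfloor .$$
*If $q\ge2$, an $s$-compliant allocation of utility at least $(1-1/q)\,\mathrm{LP}$ can be found in deterministic polynomial time. For all $c$ and $s$, the ratio $1-15/(\sqrt c+s)$ is achievable.*

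With $s=0$, ATC has a $\big(1-O(1/\sqrt c)\big)$-approximation for any number of groups and partitions. The same ratio holds for the second stage of PRA. Given any target matrix with entries at least $c$, selected by any fairness metric, we set both quotas equal to the target and meet it exactly. At the other extreme, a tolerance of $O(1/\varepsilon)$ items per cell recovers a $1-\varepsilon$ fraction of the optimum, whatever the size of the quotas.

Theorem 3 gives no utility guarantee when $c<24$ and $s<11$. For this range we record a bound that follows from the independent rounding technique of Dobzinski and Schapira [10] and Feige [11].

**Proposition 1.** *For arbitrary upper quotas, a randomized polynomial-time algorithm finds a $0$-compliant allocation of expected utility at least $\big(1-(1-1/r)^r\big)\mathrm{LP}\ge(1-1/e)\,\mathrm{LP}$, where $r=\min\{K,L\}$.*

### 4.2 Parameterized Welfare

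Under a hard quota, a rounding error of order $q$ costs a fraction of order $q/c$. Under the smooth welfare $\mathcal W$, the first-order cost vanishes because the marginals are exact. Only a term of order $q^2/c^2$ remains. Balancing it against the scaling loss $1/q$ gives a better exponent.

**Theorem 4.** *For the parameterized problem of scale $c$, a deterministic polynomial-time algorithm attains a $1-O(c^{-2/3})$ fraction of the benchmark. The implied constant is independent of $K$, $L$, $w$, $\lambda$ and $\alpha$.*

### 4.3 Matching Lower Bounds

**Theorem 5.** *There is an absolute constant $\varepsilon_0>0$ such that the following tasks are NP-hard for every fixed $c\ge1$ and $s\ge0$.*

1. *For a quota problem of scale $c$, of either kind, find an $s$-compliant allocation with at least a $1-\varepsilon_0/(\sqrt c+s)$ fraction of the utility of the best $0$-compliant allocation.*
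2. *For the parameterized problem of scale $c$, attain a $1-\varepsilon_0c^{-2/3}$ fraction of the benchmark.*

*Both statements hold for two groups of equal size and partitions of equal size.*

Table 1 collects the rates. A tolerance changes the order of the loss only when it is large compared with $\sqrt c$. The last row concerns a different objective from the first two, and it gives a precise sense in which soft regulation is easier to optimize.

**Table 1: Best relative loss in polynomial time, assuming $\mathrm P\neq\mathrm{NP}$.**

| Regulation at scale $c$ | Objective | Loss |
|---|---|---|
| Hard quotas | $w$ | $\Theta(c^{-1/2})$ |
| Quotas with tolerance $s$ | $w$ | $\Theta(1/(\sqrt c+s))$ |
| Parameterized welfare | $w+\lambda\mathcal W$ | $\Theta(c^{-2/3})$ |

## 5 Related Work

**Assignment under Diversity Constraints.** Benabbou et al. [6] obtain their $\frac12$-approximation through bounded color matching [19]. General algorithms for set packing and for the intersection of three matroids also apply to ATC [20, 21]. They give constant ratios that do not depend on the size of the quotas. Ashlagi et al. [3] design mechanisms that nearly satisfy distributional constraints when the seats of a school are interchangeable. Huang et al. [13] optimize the counts exactly, without individual utilities.

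**Implementing Fractional Allocations.** Budish et al. [7] show that constraints forming two laminar families can be met exactly, and that this condition is in general necessary. Akbarpour and Nikzad [1] add soft constraints that hold approximately with high probability. Nguyen et al. [17] and Cembrano et al. [8] obtain additive guarantees by allowing item capacities to be exceeded. We keep the agent and item constraints exact. Decomposing a scaled fractional optimum into a lottery is the approach of Lavi and Swamy [15].

**Rounding with Side Constraints.** Rule (E3) is due to Beck and Fiala [5], and Király et al. [14] proved a counterpart of their theorem for a single matroid. Rule (R2) is the refinement step of Linhares et al. [16].

For two matroids, the closest result is that of Chekuri et al. [9]. They round to marginals $(1-\gamma)x$ with Chernoff-type tails. Applied to all cells, this gives errors of order $\sqrt{\mu\log(2KL)/\gamma}$ for large counts $\mu$, and a loss of order $(\log(2KL)/c)^{1/3}$ under hard quotas.

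Breaking long alternating paths goes back to Arora et al. [2]. Bansal [4] combines it with iterated rounding for bipartite matchings, using the fact that a support graph without long threads leaves many degrees of freedom. Lemma 2 builds on that count. These methods break a path by discarding edges, which perturbs the counts at every break. Our windows discard nothing, so the counts stay exact until (E3) releases them. This yields a two-sided bound in every outcome together with exact marginals.

## 6 Conclusion

We showed that a fractional allocation with slack $1/q$ on the agents can be implemented with error $O(q)$ in every diversity constraint, and that this order is optimal. From this we obtained tight loss rates for hard quotas, tolerant quotas and parameterized welfare. The rates are tight only up to constant factors, and they are governed by the smallest positive quota. The best ratio for small quotas and the best dependence on the number of groups per agent remain open.

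## A Appendix: Formal Proofs

### A.1 Proofs for Section 3

**Proof of Lemma 1.** The invariants hold initially. Consider rule (R2). For $T\subseteq v\setminus S$,
$$y(T)=y(T\cup S)-y(S)\le\kappa_v\big(r_v(T\cup S)-r_v(S)\big),$$
so invariant 1 holds for $v/S$. It clearly holds for $v|S$. The union of an independent set of $v|S$ and one of $v/S$ is independent in $v$, so invariant 2 is preserved. The other rules, the raising of caps and the moves preserve both invariants directly.

Since $y$ is positive on the nodes, no node contains a loop. After cleanup, two further facts hold.

**(a)** *An element with $y_e=1$ lies in singleton nodes, and every two-element node has rank one.* Indeed, if $y_e=1$, then both nodes of $e$ have cap $1$ and $\{e\}$ is tight in them, so (R2) separates $e$. The second claim follows from (R3). In particular, the degree of a vertex of $G$ equals its size.

**(b)** *Let $e,f$ be consecutive edges of an opened window. If both lie in $F$, they still form a node. If only $e$ does, that node has become the leaf $\{e\}$.* Indeed, once the window is opened, $\{e,f\}$ is a rank-one node with cap $1$. Cleanup changes such a node exactly when one of its elements becomes integral, and integral coordinates never move again.

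For invariant 3, note that a two-element left node has cap $1$ only if it belongs to an opened window. So just before a window $Q$ is opened, its $q$ left nodes have rank one and cap $1-1/q$. Hence $y(Q)\le q-1$, and (E2) preserves this while $Q$ is intact. By (b), these $q$ nodes persist during that time, each with $0<y(v)\le1$. If at most one of them were loose, we would have $y(Q)>q-1$. ∎

**Proof of Lemma 2.** Each equation in (E1) and (E2) involves a single component of $G$, so it suffices to treat one component.

Call a maximal sequence of consecutive fractional edges in a broken window a *remnant*. By (b), a remnant is an end piece of a thread and starts at a leaf. Windows are edge-disjoint, so distinct remnants start at distinct leaves.

Call a maximal sequence of consecutive edges of a thread that lie in no opened window a *segment*. Left and right nodes alternate along a thread, so any $2q+1$ consecutive edges contain a window. After step 3, every segment therefore has at most $2q$ edges.

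**Case 1: the component is a cycle with no intact window.** It has no leaf and hence no remnant. It is thus a single segment, with at most $2q$ edges. The cycle is even, so the alternating $\pm1$ vector is a solution. The dimension is at least $1$, which suffices.

**Case 2: all other components.** Let $a$ be the number of intact windows and $p$ the number of leaves. Let $g$ be the sum of the degrees that are at least three. The number of edges minus the number of vertices of degree at least two is
$$\frac p2+\sum_{v:\,\deg v\ge3}\Big(\frac{\deg v}2-1\Big)\ \ge\ \frac p2+\frac g6 .$$
By Lemma 1, at least $2a$ of these vertices are loose and contribute no equation. Condition (E2) contributes $a$ equations. The dimension is therefore at least
$$D:=a+\frac p2+\frac g6 .$$

We now count the edges. If the component is not a cycle, it has $(p+g)/2$ threads. Removing a remnant only shortens a thread, and removing an intact window adds at most one piece. So there are at most $(p+g)/2+a$ segments. If the component is a cycle, then $a\ge1$ and there are at most $a$ segments, so the same bound holds.

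There are also $a$ intact windows and at most $p$ remnants. Every segment, window and remnant has at most $2q$ edges. The number of edges is thus at most
$$2q\Big(\frac{p+g}2+2a+p\Big)=6q\Big(\frac{2a}3+\frac p2+\frac g6\Big)\le6qD.\qquad∎$$

**Proof of Theorem 1.**

*A direction exists.* We have $\sum_i\sum_{e\in F}|H_{ie}|\le\Delta|F|$. So when $F\ne\emptyset$, fewer than $|F|/(6q)$ rows occur in (E3). By Lemma 2, some $d\ne0$ satisfies (E1)–(E3).

*The steps are positive.* After cleanup, $y$ is positive on every node, and no nonempty proper subset of a node is tight. The constraint on a whole node is slack for leaves and loose nodes, and $d$ preserves it for all other nodes. Hence $t^+,t^->0$. Both are finite because the polytopes are bounded. The probabilities in step 6 preserve the mean of $y$.

*Termination.* Each move makes a slack constraint tight. So an element becomes integral, or a node is split in the next cleanup, or a loose node reaches $y(v)=1$. The first event occurs at most $|E|$ times. The second occurs at most $2|E|$ times, since it decreases $\sum_v(|v|-1)$, which never increases. The third occurs at most once for each left node of a window, since that node is never loose again. There are thus at most $4|E|$ moves.

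At the end, $y=X$ is integral and all nodes are singletons of rank one. By Lemma 1, the support of $X$ is independent in both matroids.

*The error.* The value $(Hy)_i$ is constant until the first time that $\sum_{e\in F}|H_{ie}|\le6q\Delta$. From then on, only the coordinates in that set $F$ change, and each ends at distance less than one from its value at that time. Hence $|(H(X-z))_i|<6q\Delta$.

*Running time.* Tight sets are found by submodular minimization, and $t^\pm$ by linear optimization with a separation oracle. Both take polynomial time [12]. The coefficients of (E1)–(E3) are zeros, ones and entries of $H$, so $d$ can be taken to be an integer vector of size polynomial in the input. Each step length has the form $y_e/|d_e|$ or $(\kappa_vr_v(S)-y(S))/|d(S)|$. A move therefore multiplies a common denominator of $y$ and $1/q$ by an integer of polynomial size. All numbers keep polynomial size.

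*Derandomization.* Maintain a weighted list of states of the algorithm whose vectors have mean $z$. In each round, replace every unfinished state by its two successors. Then choose new weights as a basic nonnegative solution of the $|E|+1$ equations that fix the mean and the total weight. Discard the states of weight zero, which leaves at most $|E|+1$. After $4|E|$ rounds all states are finished. ∎

**Proof of Theorem 2.** Let $h=\lfloor(q-1)/2\rfloor$, and consider the cycle
$$a_1,\ j_1,\ b_1,\ j'_1,\ a_2,\ \dots,\ a_h,\ j_h,\ b_h,\ j'_h,\ a_1.\tag{2}$$
The agents $a_i$ form group 1 and the agents $b_i$ form group 2. The items $j_i$ form one partition and the items $j'_i$ form the other. Put $z=(1-1/q)/2$ on each of the $4h$ edges and zero elsewhere.

The expected number of assigned items is $2h(1-1/q)>2h-1$. So some outcome is a perfect matching of the cycle. It gives all $h$ items $j_i$ to one group, whose expected count is below $h/2$. The deviation exceeds $h/2\ge(q-2)/4$. ∎

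### A.2 Proofs for Section 4

**Proof of Theorem 3.** Let $x$ be an optimal fractional allocation, and suppose that $q\ge2$. By the choice of $q$, either $6q^2\le c$ or $6q\le s+1$. In each case below, we construct a lottery over $s$-compliant allocations with expected utility at least $(1-1/q)\,w(x)$. We then return its best outcome.

*Upper quotas.* Apply Corollary 1 to $z=(1-1/q)x$. Cells with quota zero are never used. Every other cell satisfies
$$U_X[k,\ell]<(1-1/q)\,\overline b_{k\ell}+6q\le\overline b_{k\ell}-c/q+6q\le\overline b_{k\ell}+s+1 .$$
Counts are integers, so $X$ is $s$-compliant.

*Two-sided quotas with $6q^2\le c$.* Use the same $z$. Every entry of $U_x$ is at least $c$, so entrywise $U_X<(1-1/q)U_x+6q\le U_x$. Round each entry of $U_x$ up or down so that each column $\ell$ keeps its integer sum $|\mathcal M_\ell|$. The resulting matrix $U^*$ satisfies the quotas, and $U_X\le U^*$. Give the vacant items to unassigned agents until the counts equal $U^*$. This is possible because $|\mathcal N_k|\ge m$, and it does not reduce the utility.

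*Two-sided quotas with $6q\le s+1$.* Start from $(1-1/q)x$. For every group $k$ and item $j$, add a dummy agent to group $k$, and give it the amount $\frac1q\sum_{i\in\mathcal N_k}x_{ij}$ of item $j$. Its load is at most $1/q\le1-1/q$. The resulting fractional allocation has counts $U_x$ and assigns every item fully. By Corollary 1, every outcome assigns all items and has counts at distance less than $s+1$ from $U_x$. It is therefore $s$-compliant. Finally, replace each dummy that holds an item by an unassigned agent of the same group.

*The ratio.* Let $R=\max\{\sqrt{c/6},(s+1)/6\}$, so that $\sqrt c+s<9R$. If $R\ge2$, then $q\ge2R/3$, and hence $1/q\le15/(\sqrt c+s)$. If $R<2$, then $\sqrt c+s<15$, and any feasible allocation meets the bound. ∎

**Proof of Proposition 1.** Restrict an optimal fractional allocation $x$ to group $k$. Its agent constraints form one laminar family, and its item and cell constraints form another. A point that satisfies integer bounds on two laminar families is the mean of an efficiently samplable lottery over integer points that satisfy them [7]. Sample such a lottery independently for each group, and give each item to its claimant of highest utility. All quotas hold.

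Fix an item $j$ and a threshold $\theta\ge0$. Let $p_k$ be the sum of $x_{ij}$ over $i\in\mathcal N_k$ with $w_{ij}>\theta$, and let $p=\sum_kp_k\le1$. Item $j$ yields utility above $\theta$ with probability
$$1-\prod_k(1-p_k)\ge1-(1-p/K)^K\ge\big(1-(1-1/K)^K\big)\,p,$$
by the AM–GM inequality and concavity in $p$. Integrating over $\theta$ and summing over $j$ gives the bound with $K$. Exchanging the roles of agents and items gives the bound with $L$. ∎

**Proof of Theorem 4.** For $u\ge0$ and $a\in(0,1)$, concavity gives $u^{1-a}\le1+(1-a)(u-1)$. Using $1/(1+t)\ge1-t$ for $t>-1$, we obtain
$$u^a\ge u\big(1-(1-a)(u-1)\big)\ge1+a(u-1)-(u-1)^2.\tag{3}$$

We may assume that $c$ exceeds a large absolute constant. Let $x$ maximize the concave function $\Phi$ over fractional allocations whose counts are at least $c$. Then $\Phi(x)$ is at least the benchmark. Put $q=\lceil c^{2/3}\rceil$ and $z=(1-1/q)x$. Since every $\alpha_k<1$, we have $\Phi(z)\ge(1-1/q)\Phi(x)$.

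Apply Corollary 1 to $z$. The count $U$ of a cell $(k,\ell)$ has mean $\mu=U_z[k,\ell]\ge c/2$ and always satisfies $|U-\mu|<6q$. Taking expectations in (3) with $u=U/\mu$ gives
$$\mathbb E[U^{\alpha_k}]\ge\mu^{\alpha_k}\big(1-144q^2/c^2\big).$$
Also $\mathbb E[w(X)]=w(z)$. The best outcome of the lottery therefore satisfies
$$\Phi(X)\ge(1-1/q)\big(1-144q^2/c^2\big)\Phi(x)=\big(1-O(c^{-2/3})\big)\Phi(x).$$
It suffices to solve the concave program and to compare the outcomes up to relative error $1/c$. This takes polynomial time [12]. ∎

**Proof of Theorem 5.** We reduce from three-dimensional matching with three classes of $\nu$ elements, where each element $e$ lies in $d_e\in\{1,2,3\}$ triples. Petrank [18] showed that, for some constant $\delta>0$, it is NP-hard to distinguish the following cases.

- YES: there are $\nu$ disjoint triples.
- NO: every set of disjoint triples has size at most $(1-\delta)\nu$.

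Given a set $T$ of triples, call an element *bad* if $T$ does not cover it exactly once. Suppose that there are $\beta$ bad elements. Then $|T|\ge\nu-\beta$, because the good elements of one class are covered by distinct triples. Deleting the at most $3\beta$ triples that contain a bad element leaves at least $\nu-4\beta$ disjoint triples. In a NO instance, every $T$ therefore has at least $\delta\nu/4$ bad elements.

**Construction.** Let $h\ge1$ and $B$ be integers with $2h\le B\le2h^2$. For each element $e$, create two partitions $\mathcal M_e$ and $\mathcal M'_e$.

For each triple, create a cycle of the form (2) with $3h$ in place of $h$. The agents $a_i$ belong to group 1 and the agents $b_i$ to group 2. Each agent has utility $h$ for its two neighboring items. For each of the three elements $e$ of the triple, put $h$ of the items $j_i$ into $\mathcal M_e$ and $h$ of the items $j'_i$ into $\mathcal M'_e$. The cycle has two perfect matchings. We call it *on* if the items $j_i$ go to group 1 and the items $j'_i$ to group 2, and *off* in the other matching.

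A *light item for group $k$* is an item that comes with its own new agent in group $k$, who values it at $1$. Add to $\mathcal M_e$ exactly $B-h$ light items for group 1 and $B-(d_e-1)h$ for group 2. Do the same for $\mathcal M'_e$ with the groups exchanged. All other utilities are zero. Pad both groups with agents of zero utility until each has $m$ members.

There are $6\nu$ partitions, each with $2B$ items. Let $V$ be the sum, over all items, of the highest utility for that item. Then
$$V\le6\nu(3h^2+2B)\le42\nu h^2 .$$

**YES instances.** Turn on the cycles of $\nu$ disjoint triples and turn off the others. Give each light item to its own agent. The utility is $V$, and every count equals $B$.

**NO instances.** Fix any allocation. Call a cycle *damaged* if one of its items is not assigned to a neighbor. A damaged cycle loses at least $h$ relative to $V$, and every other cycle is on or off. Let $T$ be the set of triples whose cycles are on. For each bad element $e$, at least one of the following holds.

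1. The cycle of some triple containing $e$ is damaged.
2. At least $h/2$ light items of $\mathcal M_e$ are not assigned to their own agents.
3. Some group holds more than $B+h/2$ items of $\mathcal M_e$.

To see this, suppose that alternative 1 fails. If no cycle at $e$ is on, group 2 holds $d_eh$ cycle items of $\mathcal M_e$. If at least two are on, group 1 holds at least $2h$. In either case, that group would hold at least $B+h$ items if all its light items went to their own agents. So alternative 2 or 3 holds.

A damaged cycle is shared by three elements. Hence every bad element satisfying alternative 1 or 2 accounts for a separate utility loss of at least $h/3$.

**Part 1.** Take $h=2s+\lceil\sqrt c\,\rceil$ and $B=\max\{c,2h\}$, and set all quotas to $B$. In a YES instance the optimum is $V$. In a NO instance, $s$-compliance excludes alternative 3, because $s\le h/2$. Every $s$-compliant allocation then has utility at most
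$$V-\frac{\delta\nu h}{12}\le\Big(1-\frac{\delta}{504h}\Big)V.$$
Since $h\le2(\sqrt c+s)$, the claim follows.

**Part 2.** Take $h=\lceil c^{2/3}\rceil$, $B=2c$, $\lambda=h^2$ and $\alpha_1=\alpha_2=\frac12$. Each partition contributes at most $\sqrt2$ to $\mathcal W$. Hence
$$\Phi\le\Phi^*:=V+6\sqrt2\,\nu h^2\le51\nu h^2 .$$
A YES instance attains $\Phi^*$ with all counts equal to $B\ge c$.

In a NO instance, suppose that alternative 3 holds for $e$. Then one group has a share $u>\frac12+\theta$ of $\mathcal M_e$, where $\theta=h/(8c)$. The contribution of $\mathcal M_e$ to $\mathcal W$ is at most
$$\sqrt u+\sqrt{1-u}\le\sqrt{1+\sqrt{1-4\theta^2}}\le\sqrt2-\theta^2/2 .$$
This costs at least $\lambda\theta^2/2=h^4/(128c^2)\ge h/128$. So every bad element accounts for a separate loss of at least $h/128$, and every allocation satisfies
$$\Phi\le\Phi^*-\frac{\delta\nu h}{512}\le\Big(1-\frac{\delta}{512\cdot51\,h}\Big)\Phi^* .$$
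Since $h\le2c^{2/3}$, the claim follows. ∎
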